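\documentclass[smallextended,natbib]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,bm}
\newcommand{\tr}{^{\prime}}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Po}{Po}
\begin{document}

\title{The extended hypergeometric distribution, a random transportation problem and Ecological Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A random transportation problem}
\institute{}
\maketitle

\begin{abstract}
Given its margins, an $R\times C$ table has the extended hypergeometric distribution, whose intractability is the main obstacle to exact likelihood methods in Ecological Inference. This paper shows that, for positive margins and finite log-odds ratios, that distribution can be obtained by optimization. In the first part a transportation problem is built from one Poisson process per cell, and the joint law of its primal and dual solutions is derived in closed form. The optimal table is exactly hypergeometric under independence. In general it is within $2\omega^2/\sqrt n$ in total variation of the extended hypergeometric distribution, where $n$ is the sample size and $\omega$ the largest odds ratio, whatever the dimensions and however sparse the table; the order in $n$ is sharp. In the second part the formula is turned into an exact sampler and a bounded unbiased estimator of the marginal likelihood. The expected number of transportation problems per exact draw is bounded by a function of $\omega$ alone, and each problem takes $O(RC(R+C)^2\log n)$ real operations.
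\end{abstract}

When only the row and column totals of a contingency table are observed, likelihood inference rests on the conditional distribution of the interior given the margins. This is the extended hypergeometric distribution: its normalizing constant determines the marginal likelihood studied by \citet{Plackett77}, and its mean determines the score. Both are needed in ecological inference, where the margins are, for instance, the results of two elections in a polling station.

\citet{Forcina25} maximized the exact likelihood by listing, for each local unit, all the tables compatible with the margins. He observed that this is out of reach for polling stations of realistic size, even with three parties. Other methods replace the likelihood by a normal approximation \citep{BrownPayne} or by a divergence \citep{PaviaForcina}, or explore the tables by a Markov chain \citep{DS98,Greiner09}. Exact sampling is easy under independence \citep{Patefield}; for general odds ratios, the sequential sampler of \citet{Mano} needs the normalizing constants themselves. These constants are permanents of order $n$, the number of individuals; see \citet{DLP}, who use this link to obtain asymptotic formulae and central limit theorems. Hence the algorithm of \citet{JSV} applies, as do exact samplers for dense permanents such as that of \citet{HuberLaw}, but their cost is a power of $n$.

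In the first part of the paper we attach random convex costs to the cells and take the cheapest compatible table. The dual variables of this problem can be read as the logits of the multinomial model. We prove that the joint density of the table and the logits is proportional to the product multinomial probability multiplied by a single determinant (Theorem \ref{T1}). Because this determinant varies very little, the cheapest table is itself an almost exact draw from the extended hypergeometric distribution (Theorem \ref{T2}). Unlike a normal approximation, the result does not require any expected frequency, or even any marginal total, to be large.

Two special cases of the construction are known. With two columns and unit row totals it is the Pareto sampling design of \citet{Rosen}, whose probability function and closeness to conditional Poisson sampling are studied by \citet{BTL}; Theorem \ref{T1} extends that probability function to all tables. When all the totals are equal to 1 it is the Gumbel-matching distribution of \citet{Mena}, an instance of the perturb-and-MAP method \citep{PY,HJ} which is used as a convenient substitute for the Gibbs distribution on permutations. To our knowledge it had not been shown that the two merge in total variation when the weights are bounded.

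In the second part we remove the remaining error. One acceptance step gives exact draws (Theorem \ref{T3}) and one weight gives an unbiased estimate of the marginal likelihood (Theorem \ref{T4}). For bounded odds ratios the cost is polynomial in $R$, $C$ and $\log n$.

In section 1 we define the random problem, derive the law of its solution and compare it with the extended hypergeometric distribution. Exact sampling and likelihood computations for a collection of tables are treated in section 2. The limits of the results are discussed in section 3, and the Appendix shows how to solve the problem in logarithmic time.

\section{A random transportation problem for a single table}
\subsection{Notation and preliminaries}
Let $R,C\ge2$ and $d=\min(R,C)$. Let $r_i$ and $c_j$ be positive integer row and column totals with sum $n$, and let $\cN$ be the collection of tables $\bm N=(n_{ij})$ with these margins. Two members of $\cN$ are \emph{adjacent} if they differ by an elementary swap, that is by $(\bm e_i-\bm e_k)(\bm e_j-\bm e_l)\tr$, where the $\bm e$'s are coordinate vectors.

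Fix a real matrix $\bm\Lambda=(\lambda_{ij})$ of association parameters. For a vector of logits $\bm\phi$, let $\bm P=\bm P(\bm\phi)$ be the $R\times C$ matrix with entries
$$
p_{j\mid i}=\exp(\phi_j+\lambda_{ij})\Big/\sum_l\exp(\phi_l+\lambda_{il}),
\qquad\text{and put}\quad q_j=\sum_i r_i\,p_{j\mid i}/n .
$$
Nothing changes when a constant is added to $\bm\phi$. Densities and integrals refer to Lebesgue measure on $(\phi_2,\dots,\phi_C)$ with $\phi_1=0$; fixing another coordinate gives the same measure. The product multinomial probability of $\bm N\in\cN$ factorizes as
\begin{equation}\label{fact}
\prod_i r_i!\prod_j \frac{p_{j\mid i}^{\,n_{ij}}}{n_{ij}!}=H(\bm N)\,L(\bm\phi),
\qquad H(\bm N)\propto\prod_{i,j}\frac{e^{\lambda_{ij}n_{ij}}}{n_{ij}!}.
\end{equation}
Here $H$ is the extended hypergeometric distribution on $\cN$, with means $M_{ij}$, and the marginal likelihood $L$ is the probability of the column totals. As a function of $\bm\phi$, $L$ is proportional to $e^{\ell}$, where
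$$
\ell(\bm\phi)=\sum_j c_j\phi_j-\sum_i r_i\log\sum_j\exp(\phi_j+\lambda_{ij}),
\qquad \partial\ell/\partial\phi_j=c_j-nq_j .
$$
The difficulty lies in the constant of proportionality, which depends on $\bm\Lambda$. On $\{\phi_1=0\}$ the function $\ell$ is strictly concave, and it is at most a constant minus $(\max_j\phi_j-\min_j\phi_j)$. Thus it has a unique maximum $\hat{\bm\phi}$, at which the \emph{fitted table} $(r_i\hat p_{j\mid i})$ has the observed margins.

The strength of the association will be measured by the largest odds ratio $\omega$, and we use three constants derived from it:
\begin{gather*}
\omega=\max_{i,k,j,l}\exp(\lambda_{ij}+\lambda_{kl}-\lambda_{il}-\lambda_{kj}),\\
\tau=\frac{\sqrt\omega-1}{\sqrt\omega+1},\qquad
\kappa=\frac1{1-\tau}=\frac{1+\sqrt\omega}2,\qquad
\gamma=\min(d-1,\,4\kappa^2).
\end{gather*}

Finally, let $\bm B=\bm B(\bm N)$ be the $C\times R$ stochastic matrix with entries $b_{ji}=n_{ij}/c_j$, and let $\bm K=\bm B\bm P$. This is a positive stochastic matrix, so its eigenvalues are $\mu_1=1$ and $\mu_2,\dots,\mu_C$ of modulus less than 1. Define
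$$
\Delta(\bm N,\bm\phi)=\prod_{k=2}^C(1-\mu_k)>0 .
$$
Equivalently, $\Delta$ is the sum of the principal minors of order $C-1$ of $\bm I-\bm K$. It is also the determinant of $\bm I-\bm K$ acting on vectors modulo constants.

\subsection{Definition and construction}
For each cell let $0=G_{ij}(0)<G_{ij}(1)<G_{ij}(2)<\cdots$ be the arrival times of a Poisson process of rate 1, the $RC$ processes being independent. The $k$th individual placed in cell $(i,j)$ is charged $\log G_{ij}(k)-\lambda_{ij}$.

\medskip\noindent
{\bf Algorithm 1} {\it The cheapest table and its logits.}
\begin{enumerate}
\item Find the table $\bm N^*\in\cN$ which minimizes
$$
\sum_{i,j}\sum_{k=1}^{n_{ij}}\left[\log G_{ij}(k)-\lambda_{ij}\right].
$$
\item Form a directed graph whose nodes are the rows and the columns. It has an arc from every column $j$ to every row $i$, of length $\log G_{ij}(n^*_{ij}+1)-\lambda_{ij}$. Whenever $n^*_{ij}\ge1$ it also has an arc from $i$ to $j$, of length $\lambda_{ij}-\log G_{ij}(n^*_{ij})$.
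\item Independently, choose a column $o$ with probability $c_o/n$. Let $v_j$ be the length of the shortest path from $o$ to column $j$, and set $\phi^*_j=v_1-v_j$.
\end{enumerate}

The output is well defined. Any finite set of arrival times has a joint density, so almost surely distinct tables have distinct costs and distinct simple paths have distinct lengths. Every node can be reached from $o$, because the column totals are positive. There is no cycle of negative length: cycles with two arcs are positive, and the length of any longer simple cycle is the change in cost obtained by moving one individual around it.

The Appendix shows that Algorithm 1 can be carried out in $O(RC(R+C)^2\log n)$ operations, by generating only the arrival times which are needed.

\subsection{The exact distribution}
\begin{theorem}\label{T1}
For all positive margins and every real matrix $\bm\Lambda$, the pair $(\bm N^*,\bm\phi^*)$ has joint density
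\begin{equation}\label{law}
f(\bm N,\bm\phi)=a\,H(\bm N)\,L(\bm\phi)\,\Delta(\bm N,\bm\phi),\qquad a=\frac1n\prod_j c_j .
\end{equation}
\end{theorem}
{\sc Proof}
Fix $o$ and $\bm N\in\cN$. The arcs of the graph of step 2, though not their lengths, are then determined. Fix a spanning tree $T$ of this graph with all its arcs directed away from $o$. Let $u_i$ and $v_j$ be the lengths of the paths in $T$ from $o$ to row $i$ and to column $j$, and put $x_{ij}=\exp(\lambda_{ij}+u_i-v_j)$.

We claim that, up to a null event, $\bm N^*=\bm N$ and $T$ is the tree of shortest paths if and only if
\begin{equation}\label{slack}
G_{ij}(n_{ij})\le x_{ij}\le G_{ij}(n_{ij}+1)\quad\text{for all }i,j .
\end{equation}
Indeed, (\ref{slack}) says that no arc offers a shortcut to the paths in $T$, which is the condition for these to be shortest paths. It also says that $n_{ij}$ minimizes the cost of its own cell minus $(u_i-v_j)n_{ij}$. Since $\sum(u_i-v_j)n_{ij}$ is constant on $\cN$, this makes $\bm N$ optimal.

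Write $\Po(k;x)=e^{-x}x^k/k!$. The arcs of $T$ belong to distinct cells, so their lengths are independent. The linear map from these lengths to the $u_i$ and the $v_j$, $j\ne o$, has determinant $\pm1$. There are three kinds of cells.
\begin{itemize}
\item If $j\to i$ is in $T$, then $x_{ij}=G_{ij}(n_{ij}+1)$. The logarithm of this variable has density $x_{ij}\Po(n_{ij};x_{ij})$, and (\ref{slack}) holds automatically.
\item If $i\to j$ is in $T$, then $x_{ij}=G_{ij}(n_{ij})$. Its logarithm has density $n_{ij}\Po(n_{ij};x_{ij})$, and again (\ref{slack}) holds.
\item In the remaining cells, given $(\bm u,\bm v)$, the events (\ref{slack}) are independent with probabilities $\Po(n_{ij};x_{ij})$.
\end{itemize}
Summing over $T$, the joint density of $\bm N^*$ and the shortest path lengths, given $o$, is
\begin{equation}\label{trees}
\prod_{i,j}\Po(n_{ij};x_{ij})\ \sum_T\ \prod_{j\to i\in T}x_{ij}\prod_{i\to j\in T}n_{ij}.
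\end{equation}

Let $\xi_i=\sum_jx_{ij}$, so that $x_{ij}=\xi_i\,p_{j\mid i}$ with $\phi_j=v_1-v_j$. By the directed matrix-tree theorem \citep{Tutte}, the sum over $T$ is the principal minor of
$$
\begin{pmatrix}\diag(\bm c)&-\bm N\tr\\ -\bm X&\diag(\bm\xi)\end{pmatrix}
$$
obtained by deleting the index $o$. On taking the Schur complement of $\diag(\bm\xi)$, this minor becomes $D_o\prod_i\xi_i\prod_{j\ne o}c_j$, where $D_o$ is the principal minor of $\bm I-\bm K$ without the index $o$.

Now integrate out $\bm u$ with $\bm v$ fixed. The matrix $\bm K$ does not depend on $\bm u$, we have $\xi_i\,du_i=d\xi_i$, and
$$
\int_0^\infty\prod_j\Po(n_{ij};\xi\,p_{j\mid i})\,d\xi=r_i!\prod_j\frac{p_{j\mid i}^{\,n_{ij}}}{n_{ij}!}.
$$
By (\ref{fact}), the density of $(\bm N^*,\bm\phi^*)$ given $o$ is $H(\bm N)L(\bm\phi)D_o\prod_{j\ne o}c_j$. Multiply by $c_o/n$, sum over $o$ and use $\sum_oD_o=\Delta$. $\Box$

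\medskip
Let $H^*$ denote the law of $\bm N^*$. Theorem \ref{T1} gives
\begin{equation}\label{W}
H^*(\bm N)\propto H(\bm N)\,W(\bm N),\qquad W(\bm N)=\int e^{\ell(\bm\phi)}\Delta(\bm N,\bm\phi)\,d\bm\phi .
\end{equation}
Under independence $\bm P$ has rank one, so $\Delta=1$ and $H^*$ is exactly the hypergeometric distribution.

\begin{remark}
The intervals in (\ref{slack}) are those used by \citet{Dempster} for inference on Poisson means. Densities which, like (\ref{trees}), contain a sum over spanning trees are familiar from reinforced random walks \citep{ST}.
\end{remark}

\subsection{Main results}
For a vector $\bm z$ write $\osc(\bm z)=\max z_j-\min z_j$. The first Lemma is a classical contraction estimate which goes back to \citet{Birkhoff}.

\begin{lemma}\label{L1}
Let $\bm\alpha,\bm\beta$ be positive probability vectors such that the largest of the ratios $\alpha_j/\beta_j$ is at most $\omega$ times the smallest. Then these ratios lie in $[1/\omega,\omega]$, and $|(\bm\alpha-\bm\beta)\tr\bm z|\le\tau\osc(\bm z)$ for all $\bm z$.
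\end{lemma}
{\sc Proof}
Assume $\omega>1$. The ratios lie in an interval $[t,t\omega]$ and have mean 1 under $\bm\beta$, so $t\le1\le t\omega$, which gives the first statement. The total variation distance is the mean of the convex function $(x-1)_+$ of the ratio, so it is at most
$$
\frac{(1-t)(t\omega-1)}{t(\omega-1)}=\frac{\omega+1-t\omega-1/t}{\omega-1}\le\frac{(\sqrt\omega-1)^2}{\omega-1}=\tau.\quad\Box
$$

The Lemma applies to any two rows of $\bm P$, whatever the value of $\bm\phi$. Therefore $\osc(\bm P\bm z)\le\tau\osc(\bm z)$ and $p_{j\mid i}\le\omega q_j$, while $\bm B$ does not increase oscillations. If $\bm z\ge\bm0$, the largest entry of $\bm P\bm z$ is at most $\omega$ times the smallest, and the smallest is at most $\bm q\tr\bm z$. Since $\bm P\bm K^m=(\bm P\bm B)^m\bm P$, it follows that
\begin{equation}\label{osc}
\osc(\bm K^{m+1}\bm z)\le\osc(\bm P\bm K^m\bm z)\le(\omega-1)\,\tau^m\,\bm q\tr\bm z,
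\qquad \bm z\ge\bm0,\ m\ge0 .
\end{equation}
It is the factor $\bm q\tr\bm z$ which frees the following bounds from the dimensions of the table.

\begin{lemma}\label{L2}
For all $\bm N\in\cN$ and all $\bm\phi$:
\begin{description}
\item{(i)} $\kappa^{-\gamma}\le\Delta(\bm N,\bm\phi)\le\omega$;
\item{(ii)} if $\tilde{\bm N}$ is obtained from $\bm N$ by a swap in columns $j$ and $l$, then
$$
\left|\frac{\Delta(\tilde{\bm N},\bm\phi)}{\Delta(\bm N,\bm\phi)}-1\right|
\le\kappa(\omega-1)\left(\frac{q_j}{c_j}+\frac{q_l}{c_l}\right);
$$
\item{(iii)} $|\partial\log\Delta/\partial\phi_j|\le\omega^3q_j$ for $j=1,\dots,C$.
\end{description}
\end{lemma}
{\sc Proof}
When $\omega=1$ we have $\Delta=1$, so let $\omega>1$.

(i) We use the expansion $\log\Delta=-\sum_{m\ge1}(\trace\bm K^m-1)/m$. If $\bm\nu$ is the stationary distribution of $\bm K$, then $\nu_j$ is an average of the entries of $\bm K^m\bm e_j$. By (\ref{osc}),
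\begin{equation}\label{trace}
|\trace\bm K^m-1|\le\sum_j|(\bm K^m)_{jj}-\nu_j|\le(\omega-1)\tau^{m-1}=4\kappa^2\tau^m .
\end{equation}
Moreover $\bm K$ has rank at most $d$ and contracts oscillations by $\tau$, so at most $d-1$ of $\mu_2,\dots,\mu_C$ are nonzero and all have modulus at most $\tau$. Hence $|\trace\bm K^m-1|\le\gamma\tau^m$, and $\log\Delta\ge\gamma\log(1-\tau)=-\gamma\log\kappa$.

For the upper bound, let $\bm p_i\tr$ denote the $i$th row of $\bm P$. Every row of $\bm K$ is at least $\bm p_1\tr/\omega$, so $\bm K=\omega^{-1}\bm1\bm p_1\tr+(1-\omega^{-1})\bm K_0$ with $\bm K_0$ stochastic. In the expansion of $\bm K^m$, each product containing the factor $\bm1\bm p_1\tr$ is a stochastic matrix with equal rows and has trace 1. Thus $\trace\bm K^m\ge1-(1-\omega^{-1})^m$, which gives $\log\Delta\le\log\omega$.

(ii) A swap in rows $i,k$ adds to $\bm K$ the matrix $\bm z(\bm e_i-\bm e_k)\tr\bm P$, where $\bm z=\bm e_j/c_j-\bm e_l/c_l$. This matrix has rank one and annihilates constants. Modulo constants, the inverse of $\bm I-\bm K$ is $\sum_{m\ge0}\bm K^m$. The ratio of the two determinants is therefore
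$$
1-\sum_{m\ge0}(\bm e_i-\bm e_k)\tr\bm P\bm K^m\bm z .
$$
Apply (\ref{osc}) to $\bm e_j$ and to $\bm e_l$, and use $\sum\tau^m=\kappa$.

(iii) The matrix $\partial\bm P/\partial\phi_j=\sum_ip_{j\mid i}\,\bm e_i(\bm e_j-\bm p_i)\tr$ also annihilates constants, and Jacobi's formula gives
$$
\frac{\partial\log\Delta}{\partial\phi_j}
=-\sum_{m\ge0}\sum_ip_{j\mid i}\,(\bm e_j-\bm p_i)\tr\bm K^m\bm B\bm e_i .
$$
The term $m=0$ is the difference of the nonnegative quantities $\sum_ip_{j\mid i}b_{ji}\le\omega q_j$ and $\sum_ip_{j\mid i}(\bm P\bm B)_{ii}\le\omega q_j\trace\bm K$. As $\trace\bm K\le\omega$ by (\ref{trace}), its modulus is at most $\omega^2q_j$. By (\ref{osc}), the modulus of a term with $m\ge1$ is at most
$$
\omega q_j\,(\omega-1)\tau^{m-1}\sum_i\bm q\tr\bm B\bm e_i=\omega q_j\,(\omega-1)\tau^{m-1}.
$$
The total is at most $\omega[\omega+\kappa(\omega-1)]q_j$, and $\kappa\le\omega$. $\Box$

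\medskip
The bound in (ii) need not be small for every $\bm\phi$, but it is small on average.

\begin{lemma}\label{L3}
If $n\ge2\omega^3$ and $\bm N,\tilde{\bm N}\in\cN$ are adjacent, then
$$
|\log W(\tilde{\bm N})-\log W(\bm N)|\le4\kappa(\omega-1)/n .
$$
\end{lemma}
{\sc Proof}
Let $E_{\bm N}$ denote expectation under the density $e^{\ell}\Delta(\bm N,\cdot)/W(\bm N)$. This density decays exponentially and its logarithm has bounded derivatives, so each of its directional derivatives integrates to 0. In the direction of $\phi_j$ this reads
$$
c_j-nE_{\bm N}(q_j)+E_{\bm N}(\partial\log\Delta/\partial\phi_j)=0 .
$$
The case $j=1$ is included, since the $C$ partial derivatives add up to 0. By Lemma \ref{L2}(iii), $E_{\bm N}(q_j)\le c_j/(n-\omega^3)\le2c_j/n$. Then Lemma \ref{L2}(ii) gives
$$
\frac{W(\tilde{\bm N})}{W(\bm N)}
=E_{\bm N}\left[\frac{\Delta(\tilde{\bm N},\bm\phi)}{\Delta(\bm N,\bm\phi)}\right]
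\le1+\frac{4\kappa(\omega-1)}n ,
$$
and the roles of the two tables may be exchanged. $\Box$

\medskip
The next Lemma adapts to $H$ the martingale argument used by \citet{Maurey} for uniform permutations.

\begin{lemma}\label{L4}
If a function $g$ on $\cN$ differs by at most $\epsilon$ between adjacent tables, then $\log E_H\exp(g-E_Hg)\le n\kappa^2\epsilon^2/8$.
\end{lemma}
{\sc Proof}
Form the $n\times n$ matrix $(w_{xy})$ by repeating row $i$ of $(e^{\lambda_{ij}})$ $r_i$ times and column $j$ $c_j$ times. Draw a permutation $\pi$ with probability proportional to $\prod_xw_{x\pi(x)}$. A table $\bm N$ is induced by $\prod r_i!\prod c_j!/\prod n_{ij}!$ permutations, so the induced table has law $H$. As a function of $\pi$, $g$ changes by at most $\epsilon$ under a transposition.

We claim that, for every positive square matrix with odds ratios at most $\omega$ and every function $g$ with this last property,
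\begin{equation}\label{step}
\left|E[g\mid\pi(x)=y]-E[g\mid\pi(x)=\tilde y]\right|\le\kappa\epsilon
\quad\text{for all }x,y,\tilde y .
\end{equation}
The proof is by induction on the order of the matrix, order 1 being trivial. Let $y\neq\tilde y$. For $z\ne x$ let $Z_z$ be the permanent of the matrix without rows $x,z$ and columns $y,\tilde y$. Given $\pi(x)=y$, the row matched to $\tilde y$ has law $\alpha_z\propto w_{z\tilde y}Z_z$. Given $\pi(x)=\tilde y$, the row matched to $y$ has law $\beta_z\propto w_{zy}Z_z$. The factors $Z_z$ cancel in the ratios, so Lemma \ref{L1} applies to $\bm\alpha$ and $\bm\beta$. Put
$$
h_z=E[g\mid\pi(x)=y,\ \pi(z)=\tilde y],\qquad
\tilde h_z=E[g\mid\pi(x)=\tilde y,\ \pi(z)=y].
$$
The rest of $\pi$ has the same law under the two conditions, hence $|h_z-\tilde h_z|\le\epsilon$. The induction hypothesis, applied to the transpose of the matrix without row $x$ and column $y$, gives $\osc(\bm h)\le\kappa\epsilon$. The left side of (\ref{step}) is therefore
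$$
|\bm\alpha\tr\bm h-\bm\beta\tr\tilde{\bm h}|\le\tau\kappa\epsilon+\epsilon=\kappa\epsilon .
$$

Now reveal $\pi(1),\dots,\pi(n)$ one at a time. By (\ref{step}), applied to the remaining submatrix, each increment of the conditional expectation of $g$ lies, given the past, in an interval of length $\kappa\epsilon$. By Hoeffding's lemma each increment contributes a factor of at most $\exp(\kappa^2\epsilon^2/8)$. $\Box$

\medskip
We can now state the central result of this section.

\begin{theorem}\label{T2}
For all $R,C$, all positive margins and every real $\bm\Lambda$ with largest odds ratio $\omega$,
$$
d_{TV}(H^*,H)\le\frac{2\omega^2}{\sqrt n},\qquad\text{and}\qquad
\frac1{\omega\kappa^\gamma}\le\frac{H^*(\bm N)}{H(\bm N)}\le\omega\kappa^\gamma
\quad\text{for all }\bm N\in\cN .
$$
If $n\ge2\omega^3$, the first bound improves to $\omega(\omega-1)/\sqrt n$.
\end{theorem}
{\sc Proof}
By (\ref{W}), $H^*/H=W/E_HW$, so the pointwise bounds follow from Lemma \ref{L2}(i). Let $n\ge2\omega^3$ and $g=\log W$. By Lemmas \ref{L3} and \ref{L4}, and because $\kappa^2\le\omega$,
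$$
E_H\log\frac H{H^*}=\log E_H\exp(g-E_Hg)\le\frac{2\kappa^4(\omega-1)^2}n\le\frac{2\omega^2(\omega-1)^2}n .
$$
Pinsker's inequality gives $d_{TV}\le\omega(\omega-1)/\sqrt n$. If $n<2\omega^3$, then $2\omega^2/\sqrt n>1$ and there is nothing to prove. $\Box$

\subsection{Final comments}
The sparsest case is that of unit margins, where only the standard Gumbel variables $-\log G_{ij}(1)$ enter the cost.

\begin{corollary}
Let $\bm\Lambda$ be an $n\times n$ matrix with $|\lambda_{ij}|\le b$, and let $\zeta_{ij}$ be independent standard Gumbel variables. The law of the permutation which maximizes $\sum_i(\lambda_{i\pi(i)}+\zeta_{i\pi(i)})$ is within $2e^{8b}/\sqrt n$ in total variation of the law proportional to $\exp\sum_i\lambda_{i\pi(i)}$.
\end{corollary}

This follows from $\omega\le e^{4b}$. The usual exact Gumbel representation of the latter law uses $n!$ independent variables, one for each permutation; for bounded weights, $n^2$ variables are asymptotically enough.

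\begin{example}\label{Ex1}
The order $n^{-1/2}$ in Theorem \ref{T2} is attained for every $\omega>1$. Take a $2\times2$ table with all totals equal to $n/2$, $\lambda_{11}=\lambda_{22}=\frac12\log\omega$ and $\lambda_{12}=\lambda_{21}=0$. Then $\Delta=1-z\det\bm P$, where $z=\det\bm B=4n_{11}/n-1$. If $\beta_n$ is the mean of $\det\bm P$ under the density proportional to $e^\ell$, formula (\ref{W}) gives
$$
d_{TV}(H^*,H)=\frac{\beta_n\,E_H|z-E_Hz|}{2(1-\beta_nE_Hz)} .
$$
That density concentrates at $\bm\phi=\bm0$, so $\beta_n\to\tau$. By the normal limit of \citet{HH}, $z$ is asymptotically normal with mean $\tau$ and variance $(1-\tau^2)/n$, and Lemma \ref{L4} provides uniform integrability. Hence
$$
\sqrt n\;d_{TV}(H^*,H)\to\tau\big/\sqrt{2\pi(1-\tau^2)} .
$$
For $\omega=16$ and $n=800$ this limit corresponds to a distance of about $0.011$, so the dependence on $\omega$ in the general bound is very conservative here.
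\end{example}

Theorem \ref{T1} also gives an exact form to the idea that the margins say little about association. Since (\ref{law}) is a probability density,
$$
\int L(\bm\phi)\,E_H[\Delta(\bm N,\bm\phi)]\,d\bm\phi=n\Big/\prod_jc_j\qquad\text{for every }\bm\Lambda,
$$
and the weight $E_H\Delta$ lies between $\kappa^{-\gamma}$ and $\omega$ whatever the sample size.

\section{Exact likelihood for a collection of two-way tables}
\subsection{Introduction}
Suppose that the margins are observed in $s$ independent local units which share $\bm\phi$ and $\bm\Lambda$. The likelihood is the product of the marginal likelihoods of the units, and each unit contributes $c_j-nq_j$ to the score for $\phi_j$ and $M_{ij}-r_ip_{j\mid i}$ to the score for $\lambda_{ij}$ \citep{Forcina25}. A draw from $H$ in each unit thus gives an unbiased estimate of the exact score. Independent unbiased estimates of $L$ multiply into an unbiased estimate of the exact likelihood. It is therefore enough to consider a single unit.

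\subsection{An exact sampler}
To cancel the factor $\Delta$ in (\ref{law}) we need a lower bound for it which does not involve $\bm N$; the bound may involve $\bm\phi$. Let $\sigma_1(\bm\phi)\ge\dots\ge\sigma_{d-1}(\bm\phi)$ be the $d-1$ largest singular values of the matrix with entries $\sqrt{r_i/c_j}\,(p_{j\mid i}-q_j)$, whose rank is less than $d$. At $\hat{\bm\phi}$ these are the canonical correlations of the fitted table. Define
$$
\delta(\bm\phi)=\max\Big\{\kappa^{-\gamma},\ \prod_k[1-\sigma_k(\bm\phi)]_+\Big\}.
$$

\begin{lemma}\label{L5}
For all $\bm N\in\cN$ and all $\bm\phi$, $\Delta(\bm N,\bm\phi)\ge\delta(\bm\phi)$.
\end{lemma}
{\sc Proof}
In view of Lemma \ref{L2}(i) we may assume that $\sigma_1<1$. Take vectors modulo constants, with norm equal to the standard deviation under $\bm c/n$ for those indexed by columns and under $\bm r/n$ for those indexed by rows. The $\sigma_k$ are the singular values of $\bm P$ between these two Euclidean spaces. The matrix $\bm B$ is a conditional expectation under the joint distribution $\bm N/n$, so it is a contraction in the opposite direction. The ordered singular values of $\bm B\bm P$ are therefore at most those of $\bm P$.

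By the inequality of \citet{Weyl}, the sum of the $m$th powers of the moduli of the eigenvalues of a matrix is at most the sum of the $m$th powers of its singular values. Hence $|\trace\bm K^m-1|\le\sum_k\sigma_k^m$, and the expansion of $\log\Delta$ gives $\Delta\ge\prod_k(1-\sigma_k)$. $\Box$

\medskip\noindent
{\bf Algorithm 2} {\it An exact draw from $H$.}
Run Algorithm 1 and return $\bm N^*$ with probability $\delta(\bm\phi^*)/\Delta(\bm N^*,\bm\phi^*)$; otherwise start again with new Poisson processes.

\begin{theorem}\label{T3}
For all positive margins and every real $\bm\Lambda$:
\begin{description}
\item{(i)} the table returned by Algorithm 2 has exactly the law $H$;
\item{(ii)} the expected number of runs of Algorithm 1 is at most $\omega\kappa^\gamma$, which is bounded by a function of $\omega$ alone;
\item{(iii)} if $R$, $C$ and $\bm\Lambda$ are fixed, $n\to\infty$ and $\bm r/n$, $\bm c/n$ converge to positive vectors, the upper limit of the expected number of runs is at most
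$$
\prod_k(1+\bar\sigma_k)<2^{d-1},
$$
where the $\bar\sigma_k$ are the canonical correlations of the limiting fitted table.
\end{description}
\end{theorem}
{\sc Proof}
By Theorem \ref{T1}, a run produces and accepts $\bm N$ with probability $H(\bm N)\,a\int L(\bm\phi)\delta(\bm\phi)\,d\bm\phi$, which proves (i). By Lemma \ref{L2}(i) the acceptance probability is never below $\kappa^{-\gamma}/\omega$, and $\gamma\le4\kappa^2$; this proves (ii).

For (iii), the concave functions $\ell/n$ converge locally uniformly to a strictly concave function with a unique maximum $\bar{\bm\phi}$. So $\hat{\bm\phi}\to\bar{\bm\phi}$, and the density proportional to $e^\ell$ concentrates at $\bar{\bm\phi}$. Under the product multinomial law at $\hat{\bm\phi}$, any fixed deviation of $\bm N/n$ from its mean has exponentially small probability. The law $H$ is obtained by conditioning on an event of probability $L(\hat{\bm\phi})$, which is at least $(n+1)^{-C}$ by (\ref{vdw}) below. Hence, under $H$, $\bm N/n$ converges in probability to the limiting fitted table.

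By Lemma \ref{L2}(i), the density (\ref{law}) is at most $\omega\kappa^\gamma$ times the product of $H$ and the density proportional to $e^\ell$. Both limits therefore hold for $(\bm N^*/n,\bm\phi^*)$. In the limit $\bm B$ is the adjoint of $\bm P$, so the nonzero eigenvalues of $\bm K$ other than $\mu_1$ are the nonzero $\bar\sigma_k^2$; in particular $\bar\sigma_k<1$. Thus $\Delta(\bm N^*,\bm\phi^*)\to\prod(1-\bar\sigma_k^2)$ in probability, while $\delta(\bm\phi^*)$ has a limit which is at least $\prod(1-\bar\sigma_k)$. The result follows by bounded convergence. $\Box$

\begin{example}
In the simulation of \citet{Forcina25} the row margin is uniform and the rows of the transition matrix are $(.49,.28,.23)$, $(.30,.48,.22)$ and $(.21,.32,.47)$. Here $\bar\sigma_1^2+\bar\sigma_2^2=0.1052$ and $\bar\sigma_1\bar\sigma_2=0.0486$, so $(1+\bar\sigma_1)(1+\bar\sigma_2)=1.50$. In the limit of large polling stations, an exact draw costs on average one and a half transportation problems of size $3\times3$.
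\end{example}

\begin{remark}
No run has to be discarded when only the score is needed, because (\ref{law}) implies $M_{ij}=E(n^*_{ij}/\Delta)/E(1/\Delta)$. In the setting of (iii) the weights $1/\Delta$ are bounded and converge in probability to a constant.
\end{remark}

\subsection{An unbiased estimate of the marginal likelihood}
Let $L_0=n!\prod_j(c_j/n)^{c_j}/c_j!$ be the maximum of the marginal likelihood under independence. Repeat row $i$ of the matrix $(\hat p_{j\mid i}/c_j)$ $r_i$ times and column $j$ $c_j$ times. The result is doubly stochastic and has permanent $L(\hat{\bm\phi})\prod_jc_j!/c_j^{c_j}$. Every doubly stochastic matrix of order $n$ has permanent at least $n!/n^n$ \citep{Egorychev,Falikman}, so
\begin{equation}\label{vdw}
L(\hat{\bm\phi})\ge L_0\ge(n+1)^{-C}.
\end{equation}
The second inequality holds because $\bm c$ is a mode of the multinomial distribution with probabilities $\bm c/n$. With $\bm t=\bm\phi-\hat{\bm\phi}$, define
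$$
\rho(\bm\phi)=\prod_i\Big(\sum_j\hat p_{j\mid i}\,e^{t_j}\Big)^{r_i}\Big/\Big(\sum_j\frac{c_j}n\,e^{t_j}\Big)^n .
$$

\begin{theorem}\label{T4}
For all positive margins, every real $\bm\Lambda$ and every $\bm\phi$, the quantity
$$
\tilde L(\bm\phi)=L_0\,e^{\ell(\bm\phi)-\ell(\hat{\bm\phi})}\,\frac{\rho(\bm\phi^*)}{\Delta(\bm N^*,\bm\phi^*)},
$$
computed from one run of Algorithm 1, satisfies
$$
E\tilde L(\bm\phi)=L(\bm\phi),\qquad 0<\tilde L(\bm\phi)\le\kappa^\gamma L(\bm\phi).
$$
In particular its relative variance is at most $\kappa^\gamma-1$, and $1\le L(\hat{\bm\phi})/L_0\le\kappa^\gamma$.
\end{theorem}
{\sc Proof}
Since $L\propto e^\ell$, it is enough to treat $\bm\phi=\hat{\bm\phi}$. For a generic $\bm\phi=\hat{\bm\phi}+\bm t$,
$$
a\,L(\bm\phi)\rho(\bm\phi)=\frac{L(\hat{\bm\phi})}{L_0}\,g(\bm\phi),\qquad
g(\bm\phi)=a\,L_0\,e^{\bm c\tr\bm t}\Big(\sum_j\frac{c_j}n\,e^{t_j}\Big)^{-n}.
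$$
The function $g$ is a probability density: by Theorem \ref{T1} it is the density of $\bm\phi^*$ in the independence model $\lambda_{ij}=\log c_j-\hat\phi_j$. Multiplying (\ref{law}) by $\rho/\Delta$, summing over $\bm N$ and integrating, we obtain $E(\rho/\Delta)=L(\hat{\bm\phi})/L_0$, which is unbiasedness.

Because $\sum_ir_i\hat p_{j\mid i}=c_j$, the inequality between the geometric and the arithmetic mean gives $\rho\le1$. By Lemma \ref{L2}(i), $\tilde L(\hat{\bm\phi})\le\kappa^\gamma L_0$. The remaining statements follow from this and (\ref{vdw}). $\Box$

\medskip
If $m$ independent runs are averaged in each of the $s$ units, the product of the averages is unbiased for the whole likelihood and has relative variance at most $\exp[s(\kappa^\gamma-1)/m]-1$. The number of runs needed for a given accuracy thus has a bound which does not grow with the size of the polling stations.

The vector $\hat{\bm\phi}$ is found by iterative proportional fitting and need not be known exactly. The estimate can be written as $g(\bm\phi^*)e^{\ell(\bm\phi)-\ell(\bm\phi^*)}/(a\Delta)$, which is unbiased for any density $g$. Moving the centre of $g$ by at most $1/n$ in each coordinate changes $\log g$ by at most 2, so it multiplies the upper bound on $\tilde L$ by at most $e^2$.

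\section{Discussion}
The exact likelihood of ecological inference is a sum over a very large collection of tables, but that collection does not have to be constructed. A table selected by optimizing against Poisson noise has nearly the right distribution, and the discrepancy is a determinant which can be computed from the primal and dual solutions and then removed.

The results have three limitations. First, all log-odds ratios are assumed to be finite, so structural zeros are not covered. Second, although Theorem \ref{T1}, the exactness of Algorithm 2 and the unbiasedness of $\tilde L$ hold for any strength of association, the finite sample bounds deteriorate as $\omega$ grows. The bound $2\omega^2/\sqrt n$ is informative only when $n>4\omega^4$, and $\kappa^\gamma$ is polynomial in $\omega$ only when $\min(R,C)$ is bounded. For tables which are both large and extremely associated, the method does not replace that of \citet{JSV}; the bound $2^{d-1}$ of Theorem \ref{T3}(iii) is free of $\omega$, but it is asymptotic. Third, costs are counted in exact real arithmetic, and no numerical study has been carried out.

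\section*{Appendix A: solving the transportation problem}
An operation is an arithmetic step, a comparison, a logarithm, an exponential, or a draw from a Gamma or Beta distribution. We show that Algorithm 1 needs $O(RC(R+C)^2\log n)$ operations. The method is capacity scaling \citep[see][]{AMO}, arranged so that only single arrival times are needed and never sums of their logarithms.

There is one phase for each step size $D$. This starts at the smallest power of 2 larger than $n$ and is halved down to 1. We maintain a table $(y_{ij})$ of nonnegative multiples of $D$, and vectors $\bm u,\bm v$, such that
\begin{equation}\label{inv}
G_{ij}(y_{ij})\le\exp(\lambda_{ij}+u_i-v_j)\le G_{ij}(y_{ij}+D)\quad\text{for all }i,j .
\end{equation}
At the start $y_{ij}=0$, $\bm v=\bm0$, and the $u_i$ are low enough for (\ref{inv}) to hold. The \emph{excess} of column $j$ is $c_j-\sum_iy_{ij}$ and that of row $i$ is $\sum_jy_{ij}-r_i$; the excesses add up to 0. Consider the graph of Algorithm 1 with $y_{ij}$ and $y_{ij}+D$ in place of $n^*_{ij}$ and $n^*_{ij}+1$. Condition (\ref{inv}) says that its arc lengths, reduced by the potentials $\bm u,\bm v$, are nonnegative.

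\emph{Within a phase.} Suppose that one node has excess at least $D$ and another has excess at most $-D$. There is a path from the first to the second: every column has an arc to every row, a row with positive excess has an outgoing arc, and a column with negative excess has an incoming arc. Find a shortest such path by Dijkstra's algorithm. Add to each potential the smaller of the reduced distance of its node from the start and the reduced length of the path. This preserves (\ref{inv}) and makes it tight along the path. Hence $D$ individuals can be moved along the path with (\ref{inv}) still valid, and the total positive excess falls by $D$. The phase ends when there is no such pair of nodes; the total positive excess is then less than $(R+C)D$.

\emph{Between phases.} Halve $D$, and add the new $D$ to each $y_{ij}$ for which the right inequality in (\ref{inv}) fails. This restores (\ref{inv}) and raises the total positive excess by at most $RCD$. Each phase therefore uses at most $RC+2(R+C)$ paths, at a cost of $O((R+C)^2)$ each.

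\emph{Termination.} At the end of the phase $D=1$ all the excesses are 0 and (\ref{inv}) coincides with (\ref{slack}), so the table is $\bm N^*$. One more run of Dijkstra's algorithm gives $\bm\phi^*$.

\emph{Arrival times.} These are generated when first requested, from their conditional law. If the nearest indices already generated in a cell are $k_1<k<k_2$, set $G(k)=G(k_1)+[G(k_2)-G(k_1)]U$ with $U\sim\mathrm{Beta}(k-k_1,k_2-k)$. If there is no $k_2$, add to $G(k_1)$ a $\mathrm{Gamma}(k-k_1)$ variable. All the indices generated so far are multiples of the current $D$, and each request is next to the current position, so a linked list gives constant cost per request. As there are $O(\log n)$ phases, the stated bound follows.

\end{document}
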